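\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\vep}{\varepsilon}
\newcommand{\sm}{\setminus}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{\bf Exact Sample Size Methods for Estimating Several Proportions:
Sampling with Replacement Is the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sample is drawn without replacement from a population divided into any number of
categories. We prove that, for every M-convex set whose convex hull contains the mean
count vector, the probability that the counts fall in the set can only decrease as the
population grows with its proportions fixed. In particular, it is at least the
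multinomial probability. The inequality holds for all sample sizes, population sizes and
confidence levels. It covers simultaneous error bounds for cell proportions, for
hierarchical classifications and for distribution functions. We also show that the
minimum multinomial coverage probability for such bounds is attained on an explicit
finite set of parameters. Together, these results determine exactly the smallest sample
size that suffices for all finite populations.
\end{abstract}

\section{Introduction}

Let a population of $N$ units be divided into $k$ categories with unknown proportions
$p=(p_1,\dots,p_k)$. A simple random sample of $n\le N$ units is drawn without
replacement, and $K=(K_1,\dots,K_k)$ records how many of them belong to each category.
For a set $A$ of categories, the proportion $p(A)=\sum_{j\in A}p_j$ is estimated by
\[
\widehat p(A)=\frac{K(A)}{n},\qquad K(A)=\sum_{j\in A}K_j .
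\]
A survey usually reports many such proportions, and its size is usually planned as if
$K$ were multinomial. This leads to the following question.

\bigskip

{\it How many units must be sampled so that all the reported proportions are
simultaneously within their margins of error with a prescribed confidence, whatever the
size and composition of the population? Is an exact multinomial calculation safe?}

\bigskip

Our answer holds for acceptance regions of the following kind. A {\it rank function} on a
finite set $E$ is a nondecreasing integer-valued function $r$ of the subsets of $E$, with
$r(\emptyset)=0$ and $r(A\cup C)+r(A\cap C)\le r(A)+r(C)$. A set of the form
\[
B(r)=\{x\in\Z_+^E:\ x(A)\le r(A)\text{ for all }A\subseteq E,\ \ x(E)=r(E)\}
\]
is called {\it M-convex} \cite[Chapter 4]{Murota}. The main examples come from
{\it laminar} families of sets of categories, in which any two members are disjoint or
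nested. The single categories form a laminar family. So do the initial segments of an
ordered list, and the groups of a hierarchical classification.

Section 2 states the main result, which compares populations of different sizes.
Section 3 reduces the multinomial problem to finitely many parameter values. Section 4
combines the two to obtain the exact sample size. Section 5 treats distribution
functions, and Section 6 concludes. The longer proofs are in the appendices.

Our starting point is the work of Chen and Chen \cite{CC}. Extending \cite{ChenBin}, they
reduced the exact sample size problem for one parameter and independent samples to
finitely many evaluations of the coverage probability. One proportion in a population of
known size is treated in \cite{ChenFin}. For several proportions, Thompson's rule
\cite{Thompson} rests on normal and Bonferroni approximations, and Wang \cite{Wang} gave
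a procedure for the exact confidence coefficients of simultaneous multinomial intervals.

For two categories, Uhlmann \cite{Uhlmann} compared hypergeometric and binomial
probabilities. The comparison for intervals containing the mean also follows from
Hoeffding's theorem on Bernoulli trials with unequal probabilities \cite{H56}, since a
hypergeometric variable is a sum of independent Bernoulli variables \cite{VM}. Related
one-dimensional monotonicity results are due to Anderson and Samuels \cite{AS}. For more
categories, the standard tool is Hoeffding's comparison of expectations of convex
functions \cite{H63}. It transfers moment and exponential bounds to sampling without
replacement, and refinements of such bounds are studied in \cite{Serfling,GW}. It does
not transfer exact coverage probabilities. Indeed, a procedure that is exactly valid for
independent samples can fail without replacement \cite{Spacings}. To our knowledge, the
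inequality proved here is new even for simultaneous bounds on three cell proportions.

The following notation is used. We put $[k]=\{1,\dots,k\}$ and
$\Delta_n=\{x\in\Z_+^k:\sum_jx_j=n\}$. For a vector $x$, we write $x(A)=\sum_{j\in A}x_j$,
and $x_A$ is the restriction of $x$ to $A$. The unit vectors are $e_j$. A population size
$N$ is {\it admissible} if $N\ge n$ and $Np\in\Z^k$. For $B\subseteq\Delta_n$,
\[
P_{N,p}(B)=\binom Nn^{-1}\sum_{x\in B}\prod_{j=1}^k\binom{Np_j}{x_j},
\qquad
P_{\infty,p}(B)=n!\sum_{x\in B}\prod_{j=1}^k\frac{p_j^{x_j}}{x_j!}
\]
are the probabilities of $K\in B$ without and with replacement.

\section{Control of Coverage without Replacement}

To use a multinomial calculation for a finite population, one must know in which
direction it errs. The following theorem shows that it errs on the safe side.

\begin{theorem}\label{main}
Let $B\subseteq\Delta_n$ be an M-convex set whose convex hull contains $np$. Then, for
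all admissible $N\le N'$,
\begin{equation}\label{mono}
P_{N,p}(B)\ \ge\ P_{N',p}(B)\ \ge\ P_{\infty,p}(B).
\end{equation}
In particular, \eqref{mono} holds for
\begin{equation}\label{lam}
B=\{x\in\Delta_n:\ l_A\le x(A)\le u_A\text{ for all }A\in\A\}
\end{equation}
whenever $\A$ is laminar and $l_A,u_A$ are integers with $l_A\le np(A)\le u_A$.
\end{theorem}

Appendix \ref{appA} contains the proof. The theorem is not confined to laminar families.
For example, if $np$ is integral and $d\in\Z_+$, it applies to the total variation ball
$\{x\in\Delta_n:\sum_j|x_j-np_j|\le2d\}$, whose rank function is $\min\{n,np(A)+d\}$ for
$A\ne\emptyset$.

Three examples explain the hypotheses.

First, the condition on the mean cannot be dropped. If $k=2$, $n\ge2$, $0<p_1<1$ and
$B=\{(0,n)\}$, then $P_{N,p}(B)<(1-p_1)^n=P_{\infty,p}(B)$.

Second, ordinary convexity is not enough. Take $k=N=6$, $n=3$ and uniform $p$, and impose
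$x_i+x_j\le1$ for $2\le i<j\le6$. The mean satisfies all these bounds. Their joint
probability is $2/27$ with replacement and $0$ without replacement.

Third, the classical route through trials with unequal probabilities is not available.
Take $k=n=6$ and uniform $p$, and impose $x_1+\dots+x_j\le j$ for all $j$. By the count
of parking functions, the multinomial probability is $7^5/6^6>0.360$. Now make three
independent uniform draws from the first three categories and three from the last three.
The mean is unchanged, but the probability falls to $(4^2/3^3)^2<0.352$.

\section{Control of Absolute Error or Relative Error}

Let $\A$ be a nonempty laminar family of nonempty proper subsets of $[k]$. Suppose that
$p$ is known to lie in a convex polytope $\Theta$ of probability vectors. For
$\vep_a\ge0$ and $0\le\vep_r<1$, define the margin of error
\[
m(\theta)=\max\{\vep_a,\vep_r\theta\}.
\]
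The choice $\vep_r=0$ gives the absolute criterion, $\vep_a=0$ gives the relative
criterion, and the remaining choices give the mixed criterion.

For each $A\in\A$, fix an interval $[a_A,b_A]\subseteq[0,1]$ containing $p(A)$ for all
$p\in\Theta$, and let $\widetilde p(A)$ be its point nearest to $\widehat p(A)$. This is
the range-preserving estimator considered in \cite{CC}. The interval $[0,1]$ gives back
$\widehat p(A)$. For admissible $N$ and for $N=\infty$, the coverage probability is
\[
C_N(p)=P_{N,p}\bigl\{\,|\widetilde p(A)-p(A)|<m(p(A))\text{ for all }A\in\A\,\bigr\}.
\]

Let $T_A$ be the set of $\theta\in[0,1]$ for which $\theta+m(\theta)$ or
$\theta-m(\theta)$ is one of the values taken by $\widetilde p(A)$ as $K(A)$ ranges over
$0,\dots,n$. Both functions of $\theta$ are strictly increasing, so $T_A$ has at most
$2n+2$ elements. Consider the polytopes
\begin{equation}\label{cell}
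\{q\in\Theta:\ q(A)\in I_A\text{ for all }A\in\A\},
\end{equation}
where each $I_A$ is a closed interval, possibly a single point, with endpoints in
$T_A\cup\{0,1\}$. Let $\mathscr V_n$ be the finite set of all their vertices.

\begin{theorem}\label{finite}
The function $C_\infty$ has a minimum on $\Theta$, and this minimum is attained on
$\mathscr V_n$. Suppose in particular that $\A$ consists of the single categories, and
that $\Theta$ is the set of probability vectors with $a_{\{j\}}\le p_j\le b_{\{j\}}$ for
all $j$. Then every $q\in\mathscr V_n$ satisfies
$q_j\in T_{\{j\}}\cup\{a_{\{j\}},b_{\{j\}}\}$ for all but at most one $j$, and
$\mathscr V_n$ has at most $k(2n+4)^{k-1}$ elements.
\end{theorem}

The proof, in Appendix \ref{appB}, follows the plan of \cite{CC}. The role of their
unimodality assumption is taken by a log-concavity theorem of Br\"and\'en and Huh
\cite{BH}.

\section{Error Control for Populations of Arbitrary Size}

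We can now answer the question of the introduction. The only extra requirement is that
each margin be at least the weight $1/n$ of one observation.

\begin{theorem}\label{size}
Assume that
\begin{equation}\label{oneunit}
n\,m(p(A))\ge1\qquad\text{for all }p\in\Theta\text{ and }A\in\A .
\end{equation}
Then, for every $p\in\Theta$ and every admissible $N$,
\begin{equation}\label{bound}
C_N(p)\ \ge\ C_\infty(p)\ \ge\ \min_{q\in\mathscr V_n}C_\infty(q).
\end{equation}
If $\vep_a$, $\vep_r$, the numbers $a_A,b_A$ and the vertices of $\Theta$ are rational,
then the last quantity equals the infimum of $C_N(p)$ over all $p\in\Theta$ and all
admissible $N$.

If $\Theta$ is the whole simplex and $n\ge2$, then \eqref{oneunit} holds automatically
whenever $\min_{\mathscr V_n}C_\infty>1/2$.
\end{theorem}

Appendix \ref{appC} contains the proof. To apply the theorem, suppose that nothing is
known about $p$, that the margins are rational, and that the required confidence is
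$1-\delta>1/2$. Then the smallest sample size giving coverage at least $1-\delta$ in
every finite population from which the sample can be drawn is exactly
\[
\min\Bigl\{n\ge1:\ \min_{q\in\mathscr V_n}C_\infty(q)\ge1-\delta\Bigr\}.
\]
Here the case $n=1$ needs no theorem, because the two sampling schemes then coincide.
Each candidate $n$ is tested by finitely many multinomial probabilities, and the
population size does not enter the calculation.

\section{Error Control for Distribution Functions}

Let the population now consist of $N$ real numbers, with ties allowed, and let $F$ be its
distribution function. Let $F_n$ and $F_n^*$ be the empirical distribution functions of
samples of size $n\le N$ drawn without and with replacement. Let
$\mathsf D_n=\sup_{0\le s\le1}|H_n(s)-s|$ be Kolmogorov's statistic, where $H_n$ is the
empirical distribution function of $n$ independent uniform variables.

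\begin{theorem}\label{bands}
For all integer-valued functions $l,u$ with $l(s)\le nF(s)\le u(s)$ for all $s$,
\[
\Pr\{l(s)\le nF_n(s)\le u(s)\text{ for all }s\}\ \ge\
\Pr\{l(s)\le nF_n^*(s)\le u(s)\text{ for all }s\}.
\]
Consequently, for every $\vep\ge1/n$,
\[
\Pr\Bigl\{\sup_s|F_n(s)-F(s)|\ge\vep\Bigr\}\ \le\ \Pr\{\mathsf D_n\ge\vep\}.
\]
\end{theorem}

To deduce this from Theorem \ref{main}, take the distinct population values as the
categories. The sets of values not exceeding $s$ form a chain, which gives the first
inequality. If $n\vep\ge1$, the integers $y$ with $|y-nF(s)|<n\vep$ form an interval
containing $\lfloor nF(s)\rfloor$ and $\lceil nF(s)\rceil$, so the first inequality
applies to this band. The second then follows because $F_n^*$ has the same law as
$H_n\circ F$.

Thus exact Kolmogorov--Smirnov critical values of at least $1/n$ remain valid in every
finite population. The first inequality gives the corresponding comparison for one-sided
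bands and for bands of varying width.

\section{Conclusion}

For M-convex acceptance regions around the mean, coverage is monotone in the population
size, and sampling with replacement is the worst case. Combined with the finite reduction
of the multinomial problem, this gives the exact sample size for simultaneous estimation
of proportions, uniformly over finite populations. We have not quantified the saving that
is possible when $N$ is known. Also, the set $\mathscr V_n$ can be large when there are
many categories, and a smaller set of candidates would be useful in computation.

\appendix

\section{Proof of Theorem \ref{main}}\label{appA}

The larger population will be viewed as the smaller one together with additional units in
the same proportions. We select the additional units with a lower probability than the
original ones, and let that probability tend to zero. Lemma \ref{key}, which is proved by
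induction on the number of categories, yields a differential inequality for the coverage
along this path. Bounding a generating function through its logarithmic derivative is in
the spirit of the occupancy method \cite{DJPR}. The identities in Lemma \ref{ident} come
from the usual Stein identity for the binomial law.

We begin with standard facts about a rank function $r$ on a set $E$. For $A\subseteq E$,
the restriction $r|A$ is a rank function on $A$, and the contraction
\[
(r/A)(C)=r(A\cup C)-r(A)
\]
is a rank function on $E\sm A$. Call $x\in\Z_+^E$ {\it feasible} if $x(A)\le r(A)$ for all
$A$, and call $A$ {\it tight} for $x$ if $x(A)=r(A)$. Let $B^-(r)$ be the set of feasible
$x$ with $x(E)=r(E)-1$.

\begin{lemma}\label{tight}
\begin{enumerate}
\item[(i)] The tight sets of a feasible vector are closed under union and intersection.
\item[(ii)] Suppose that $x(A)=r(A)$. Then $x$ is feasible for $r$ if and only if
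$x_A\in B(r|A)$ and $x_{E\sm A}$ is feasible for $r/A$.
\item[(iii)] For $x\in B^-(r)$, let $L(x)$ be its largest tight set. Then $L(x)\ne E$,
and $x+e_j\in B(r)$ if and only if $j\notin L(x)$. If $x\in\Z_+^E\sm B^-(r)$, then no
$x+e_j$ lies in $B(r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $A$ and $C$ are tight, then
\[
x(A\cup C)+x(A\cap C)=r(A)+r(C)\ge r(A\cup C)+r(A\cap C).
\]
Together with feasibility, this gives (i).

In (ii), if $x$ is feasible and $C\subseteq E\sm A$, then
$x(C)=x(A\cup C)-r(A)\le(r/A)(C)$. Conversely, the two stated conditions give, for every
$C\subseteq E$,
\[
x(C)\le r(A\cap C)+r(A\cup C)-r(A)\le r(C).
\]

Finally, by integrality, $x+e_j$ is feasible exactly when $x$ is feasible and $j$ lies in
no tight set of $x$. This gives (iii).
\end{proof}

We now set up the path. Categories with $p_j=0$ may be deleted. Indeed, if $E_0$ is the
support of $p$ and $np$ lies in the convex hull of $B(r)$, then $np(A)\le r(A)$ for all
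$A$ and $r(E_0)=n$. The points of $B(r)$ supported on $E_0$ therefore form $B(r|E_0)$. The
inequalities $np(A)\le r(A)$, which are all that we shall use, remain true. So assume that
every $p_j$ is positive and that $N<N'$.

Put $N_1=N$, $N_2=N'-N$ and $n'=N'-n$. For $0<q_2<n/N'$, define $q_1$ by
$N_1q_1+N_2q_2=n$. Then $0<q_2<q_1<1$. Let
\[
X_j\sim\operatorname{Bin}(N_1p_j,q_1),\qquad
Y_j\sim\operatorname{Bin}(N_2p_j,q_2),\qquad j\in[k],
\]
be independent, and put $Z=X+Y$. The mean of $Z$ is $\mu=np$. The expected numbers of
selected and unselected units of the two kinds are
\[
\alpha=N_1q_1,\qquad\beta=N_2q_2,\qquad
\alpha'=N_1-\alpha,\qquad\beta'=N_2-\beta .
\]
They are positive, and $\alpha+\beta=n$, $\alpha'+\beta'=n'$. For each category, define
\begin{align*}
U_j&=N'p_j-Z_j\ \ge0,\\
\eta_j&=\frac{X_j}{\alpha}-\frac{Y_j}{\beta}
       =\frac{X_j-\alpha p_j}{\alpha}-\frac{Y_j-\beta p_j}{\beta},\\
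\xi_j&=\frac{N_2p_j-Y_j}{\beta'}-\frac{N_1p_j-X_j}{\alpha'}
      =\frac{X_j-\alpha p_j}{\alpha'}-\frac{Y_j-\beta p_j}{\beta'} .
\end{align*}
These three variables depend only on $(X_j,Y_j)$.

In the next three lemmas, $E$ is any subset of $[k]$ and $r$ is any rank function on $E$.
No relation between $r$ and $\mu$ is assumed. We write $\Ex[\,\cdot\,;B(r)]$ for the
expectation restricted to the event $Z_E\in B(r)$, and use the same convention for other
sets of vectors. On the event $Z_E\in B^-(r)$ we write $L=L(Z_E)$. Finally, put
\[
\chi_j=\one\{Z_E+e_j\in B(r)\},\qquad
V=\frac{\alpha'}{\alpha}X(E)+\frac{\beta'}{\beta}Y(E),\qquad
M=N'p(E)-r(E).
\]
Note that $U(E)=M$ on $B(r)$ and $U(E)=M+1$ on $B^-(r)$.

\begin{lemma}\label{ident}
The following identities hold:
\begin{gather}
\sum_{j\in E}\Ex[\xi_j\chi_j]=-\Ex[\eta(E);B(r)],\label{i1}\\
\Ex[U(E\sm L);B^-(r)]=\Ex[V;B(r)],\label{i2}\\
\Ex\bigl[U(E\sm L)\,\xi(L)-U(L)\,\xi(E\sm L);B^-(r)\bigr]
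=\Ex\bigl[V\xi(E)+M\eta(E);B(r)\bigr].\label{i3}
\end{gather}
\end{lemma}

\begin{proof}
For any function $\phi$, the ratio of consecutive binomial probabilities gives
\begin{equation}\label{stein}
\begin{aligned}
\Ex[(N_1p_j-X_j)\,\phi(X+e_j,Y)]&=\frac{\alpha'}{\alpha}\,\Ex[X_j\,\phi(X,Y)],\\
\Ex[(N_2p_j-Y_j)\,\phi(X,Y+e_j)]&=\frac{\beta'}{\beta}\,\Ex[Y_j\,\phi(X,Y)].
\end{aligned}
\end{equation}
Take $\phi=\one\{Z_E\in B(r)\}$ and sum over $j\in E$. Dividing the two identities by
$\alpha'$ and $\beta'$ respectively and subtracting gives \eqref{i1}. Adding them without
division gives \eqref{i2}, by Lemma \ref{tight}(iii).

By Lemma \ref{tight}(iii) again, the left side of \eqref{i3} equals
\begin{equation}\label{double}
\Ex\sum_{i,j\in E}U_i\xi_j(\chi_i-\chi_j)
=\sum_{i\in E}\Ex[U_i\,\xi(E)\,\chi_i]-(M+1)\sum_{j\in E}\Ex[\xi_j\chi_j].
\end{equation}
Increasing $X_i$ by one raises $\xi(E)$ by $1/\alpha'$, and increasing $Y_i$ by one lowers
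it by $1/\beta'$. Hence \eqref{stein} gives
\begin{align*}
\sum_{i\in E}\Ex[U_i\,\xi(E)\,\chi_i]
&=\Ex\Bigl[\frac{\alpha'}{\alpha}X(E)\Bigl(\xi(E)-\frac1{\alpha'}\Bigr)
  +\frac{\beta'}{\beta}Y(E)\Bigl(\xi(E)+\frac1{\beta'}\Bigr);B(r)\Bigr]\\
&=\Ex[V\xi(E)-\eta(E);B(r)].
\end{align*}
Substituting this and \eqref{i1} in \eqref{double} proves \eqref{i3}.
\end{proof}

The condition on the mean in Theorem \ref{main} is not preserved by restriction and
contraction. For the induction, we measure its failure by the two numbers
\[
\tau(r)=\max_{A\subseteq E}\{\mu(A)-r(A)\},\qquad
\sigma(r)=\max_{A\subseteq E}\{r(E)-r(A)-\mu(E\sm A)\}.
\]
We also use the constants
\[
\lambda=\frac1\alpha+\frac1\beta,\qquad
\lambda'=\frac1{\alpha'}+\frac1{\beta'},\qquad
\omega=\frac\alpha n-\frac{\alpha'}{n'},\qquad
\gamma=\frac{\beta'}{\beta}-\frac{\alpha'}{\alpha}.
\]
All four are positive, because $q_1>q_2$ means that $\alpha\beta'>\alpha'\beta$. Define
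\[
D=X(E)-\alpha p(E),\qquad
G=D-\frac{\alpha'}{n'}\,\sigma(r)+\frac\alpha n\,\tau(r).
\]

\begin{lemma}\label{alg}
The numbers $\sigma(r)$ and $\tau(r)$ are nonnegative. For every $A\subseteq E$,
\[
\tau(r|A)\le\tau(r),\qquad\sigma(r/A)\le\sigma(r).
\]
On the event $Z_E\in B(r)$,
\begin{equation}\label{G}
\xi(E)+\lambda'\omega\,\tau(r)=\lambda'G,\qquad
\eta(E)+\lambda\omega\,\sigma(r)=\lambda G .
\end{equation}
\end{lemma}

\begin{proof}
For nonnegativity, take $A=\emptyset$ in the definition of $\tau$ and $A=E$ in that of
$\sigma$. The number $\tau(r|A)$ is the maximum defining $\tau(r)$, restricted to subsets
of $A$. The number $\sigma(r/A)$ is the maximum defining $\sigma(r)$, restricted to
supersets of $A$.

The definitions also give $\sigma(r)-\tau(r)=r(E)-\mu(E)$. So on $B(r)$ we have
$Y(E)-\beta p(E)=\sigma(r)-\tau(r)-D$, and therefore
\[
\xi(E)=\lambda'\Bigl(D-\frac{\alpha'}{n'}\bigl(\sigma(r)-\tau(r)\bigr)\Bigr),\qquad
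\eta(E)=\lambda\Bigl(D-\frac{\alpha}{n}\bigl(\sigma(r)-\tau(r)\bigr)\Bigr).
\]
These are equivalent to \eqref{G}.
\end{proof}

\begin{lemma}\label{key}
For every $E\subseteq[k]$ and every rank function $r$ on $E$,
\begin{equation}\label{keyineq}
\Ex[(\lambda'V+\lambda M)\,G;B(r)]\ge0\qquad\text{and}\qquad\Ex[G;B(r)]\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $|E|$. If $E=\emptyset$, then $G=0$. Let $E\ne\emptyset$. The second
inequality in \eqref{keyineq} for smaller sets, together with Lemma \ref{alg}, gives
\begin{align}
\Ex[\xi(A);B(r|A)]&\ge-\lambda'\omega\,\tau(r)\Pr\{Z_A\in B(r|A)\}
&&(A\ne E),\label{ih1}\\
\Ex[\eta(E\sm A);B(r/A)]&\ge-\lambda\omega\,\sigma(r)\Pr\{Z_{E\sm A}\in B(r/A)\}
&&(A\ne\emptyset).\label{ih2}
\end{align}
We bound the two terms on the left side of \eqref{i3} separately.

For the first term, we decompose according to the largest tight set. For $A\ne E$, let
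$\mathscr R_A$ be the set of vectors in $B^-(r/A)$ that have no nonempty tight set for
$r/A$. By Lemma \ref{tight}(ii),
\[
\{Z_E\in B^-(r),\ L=A\}=\{Z_A\in B(r|A)\}\cap\{Z_{E\sm A}\in\mathscr R_A\}.
\]
The variables indexed by $A$ are independent of those indexed by $E\sm A$. Using $U\ge0$,
then \eqref{ih1}, and then \eqref{i2}, we obtain
\begin{align}
\Ex[U(E\sm L)\,\xi(L);B^-(r)]
&=\sum_{A\ne E}\Ex[\xi(A);B(r|A)]\;\Ex[U(E\sm A);\mathscr R_A]\notag\\
&\ge-\lambda'\omega\,\tau(r)\,\Ex[U(E\sm L);B^-(r)]\notag\\
&=-\lambda'\omega\,\tau(r)\,\Ex[V;B(r)].\label{first}
\end{align}

For the second term, we fix $i\in E$ and decompose according to the smallest tight set
containing $i$. For $A\ni i$, let $\mathscr S_{A,i}$ be the set of vectors in $B(r|A)$ for
which no proper subset of $A$ containing $i$ is tight. By Lemma \ref{tight}(i), a feasible
$x$ satisfies $x_A\in\mathscr S_{A,i}$ for at most one $A$. If $x\in B^-(r)$, such an $A$
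exists exactly when $i\in L(x)$, and then $A\ne E$.

On the event $Z_A\in\mathscr S_{A,i}$, Lemma \ref{tight}(ii) and (iii) give
\[
\xi(E\sm L)\,\one\{Z_E\in B^-(r)\}=\sum_{j\in E}\xi_j\chi_j
=\sum_{j\in E\sm A}\xi_j\,\one\{Z_{E\sm A}+e_j\in B(r/A)\}.
\]
The last sum is independent of $Z_A$, and $U_i$ is a function of $Z_A$. By \eqref{i1}
applied to $r/A$, the sum has expectation $-\Ex[\eta(E\sm A);B(r/A)]$. Thus, by
\eqref{ih2},
\begin{align*}
-\Ex[U_i\one\{i\in L\}\,\xi(E\sm L);B^-(r)]
&=\sum_{A\ni i,\ A\ne E}\Ex[U_i;\mathscr S_{A,i}]\;\Ex[\eta(E\sm A);B(r/A)]\\
&\ge-\lambda\omega\,\sigma(r)\sum_{A\ni i,\ A\ne E}
   \Ex[U_i;\mathscr S_{A,i}]\Pr\{Z_{E\sm A}\in B(r/A)\}\\
&\ge-\lambda\omega\,\sigma(r)\,\Ex[U_i;B(r)].
\end{align*}
The last step holds because the events
$\{Z_A\in\mathscr S_{A,i},\ Z_{E\sm A}\in B(r/A)\}$, for different $A$, are disjoint subsets
of $\{Z_E\in B(r)\}$. Summing over $i$ gives
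\begin{equation}\label{second}
-\Ex[U(L)\,\xi(E\sm L);B^-(r)]\ge-\lambda\omega\,\sigma(r)\,\Ex[M;B(r)].
\end{equation}

Inserting \eqref{first} and \eqref{second} in \eqref{i3}, we find
\[
\Ex\Bigl[V\bigl(\xi(E)+\lambda'\omega\,\tau(r)\bigr)
+M\bigl(\eta(E)+\lambda\omega\,\sigma(r)\bigr);B(r)\Bigr]\ge0 .
\]
By \eqref{G}, this is the first inequality in \eqref{keyineq}.

For the second inequality we may assume that $\Pr\{Z_E\in B(r)\}>0$, so that $M\ge0$. The
weight $W=\lambda'V+\lambda M$ is positive on $B(r)$, since $V>0$ if $r(E)>0$, and $M>0$ if
$r(E)=0$. On $B(r)$ the sum $X(E)+Y(E)$ is constant. There, $W$ is a constant minus
$\lambda'\gamma D$, and $G$ is a constant plus $D$. Their conditional covariance is
therefore nonpositive, and
\[
0\le\Ex[WG\mid B(r)]\le\Ex[W\mid B(r)]\;\Ex[G\mid B(r)].
\]
It follows that $\Ex[G;B(r)]\ge0$, which completes the induction.
\end{proof}

We return to $E=[k]$ and to the set $B=B(r)$ of the theorem. We may assume that
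$P_{N',p}(B)>0$, since otherwise the first inequality in \eqref{mono} is trivial. Then
$\Pr\{Z\in B\}>0$. Put
\[
d_B=\Ex[D\mid Z\in B],\qquad d_0=\Ex[D\mid Z\in\Delta_n],\qquad
\kappa=\frac{n'(\lambda+\lambda')}{\lambda'\gamma}.
\]

\begin{lemma}\label{moment}
We have $d_B,d_0\in[0,\beta]$ and $\kappa\ge2\beta$. Moreover,
\[
\Ex[D^2\mid Z\in B]\le\kappa\,d_B,\qquad\Ex[D^2\mid Z\in\Delta_n]=\kappa\,d_0 .
\]
\end{lemma}

\begin{proof}
Since $\mu(A)\le r(A)$ for all $A$ and $\mu(E)=r(E)=n$, we have $\tau(r)=\sigma(r)=0$.
Hence $G=D$. On $\Delta_n$ we have $X(E)=\alpha+D$ and $Y(E)=\beta-D$. This gives
$D\le\beta$ and $V=n'-\gamma D$. Also $M=n'$, so
\[
\lambda'V+\lambda M=\lambda'\gamma\,(\kappa-D).
\]
Lemma \ref{key} now gives $d_B\ge0$ and $\Ex[(\kappa-D)D\mid Z\in B]\ge0$.

The same argument applies to $\Delta_n$, whose rank function equals $n$ on every nonempty
set. For this rank function $L$ is always empty, so the left side of \eqref{i3} vanishes.
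By \eqref{G}, it follows that $\Ex[(\kappa-D)D\mid Z\in\Delta_n]=0$.

Finally, $n'/\lambda'=\alpha'\beta'$, so $\kappa=(n'+\lambda\alpha'\beta')/\gamma$. Here
$n'\ge\beta'$ and $\gamma\le\beta'/\beta$. Also $\alpha'=N_1-n+\beta\ge\beta$, so that
$\lambda\alpha'\ge1$. Therefore $\kappa\ge2\beta$.
\end{proof}

We can now finish the proof of the theorem. For $S\subseteq\Delta_n$, let
\[
\Phi_S(t)=\sum_{x+y\in S}e^{t\,x(E)}\prod_{j=1}^k\binom{N_1p_j}{x_j}\binom{N_2p_j}{y_j},
\qquad R(t)=\frac{\Phi_B(t)}{\Phi_{\Delta_n}(t)},
\]
where $x$ and $y$ range over $\Z_+^k$. Vandermonde's identity gives $R(0)=P_{N',p}(B)$.
Comparing the coefficients of $e^{nt}$ gives $R(t)\to P_{N,p}(B)$ as $t\to\infty$. It
therefore suffices to show that $h=(\ln R)'$ is nonnegative on $(0,\infty)$.

As $q_2$ decreases from $n/N'$ to $0$, the number
\[
t=\ln\frac{q_1(1-q_2)}{q_2(1-q_1)}
\]
increases continuously from $0$ to $\infty$. We regard all the quantities above as
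functions of $t$. For $S=B$ and $S=\Delta_n$, the conditional probabilities of $(X,Y)$
given $Z\in S$ are proportional to the terms of $\Phi_S(t)$. So the first two derivatives
of $\ln\Phi_S$ are the conditional mean and variance of $X(E)=\alpha+D$. Thus
$h=d_B-d_0$, and Lemma \ref{moment} gives
\begin{align*}
h'&=\Var(D\mid Z\in B)-\Var(D\mid Z\in\Delta_n)\\
&\le(\kappa d_B-d_B^2)-(\kappa d_0-d_0^2)=(\kappa-d_B-d_0)\,h .
\end{align*}
By the same lemma, $\kappa-d_B-d_0\ge0$. Hence $h'\le0$ wherever $h<0$. If $h(t_0)<0$ for
some $t_0>0$, then $h(t)\le h(t_0)$ for all $t\ge t_0$. This is impossible, because
$|h|\le\beta=N_2q_2$, which tends to $0$ as $t\to\infty$. So $h\ge0$, and the first
inequality in \eqref{mono} is proved. The second follows from the first by letting the
population size tend to infinity through multiples of $N'$.

It remains to check the hypotheses for the set \eqref{lam}. The family $\A$ stays laminar
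when the singletons and $[k]$ are added to it. The incidence matrix of a laminar family is
totally unimodular \cite{Schrijver}. So the polytope of nonnegative real vectors with sum
$n$ that satisfy the bounds in \eqref{lam} has integer vertices, and it equals the convex
hull of $B$. This polytope contains $np$, and in particular $B\ne\emptyset$. Finally, every
nonempty set of the form \eqref{lam} with $\A$ laminar is M-convex. This is the standard
result on laminar convex functions \cite[Section 6.3]{Murota}, applied to indicator
functions of intervals. \hfill$\Box$

\section{Proof of Theorem \ref{finite}}\label{appB}

We use the following result of Br\"and\'en and Huh \cite[Theorems 2.30 and 3.10]{BH}.

\begin{lemma}\label{lor}
If $B\subseteq\Delta_n$ is M-convex, then the polynomial
$\sum_{x\in B}\prod_jq_j^{x_j}/x_j!$ is log-concave on the positive orthant.
\end{lemma}

By continuity, $q\mapsto P_{\infty,q}(B)$ is then log-concave on the closed simplex. Its
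minimum over a polytope is therefore attained at a vertex.

For $p\in\Theta$, let $B_p\subseteq\Delta_n$ be the set of count vectors for which all the
error bounds hold, so that $C_N(p)=P_{N,p}(B_p)$. Since $\widetilde p(A)$ is a
nondecreasing function of $K(A)$, the set $B_p$ has the form \eqref{lam}. Thus it is empty
or M-convex.

Fix $p$. Put $I_A=\{p(A)\}$ if $p(A)\in T_A$. Otherwise, let $I_A$ be the closure of the
component of $[0,1]\sm T_A$ containing $p(A)$. Let $Q$ be the corresponding polytope
\eqref{cell}. It contains $p$.

\begin{lemma}\label{incl}
For every $q\in Q$, we have $B_q\subseteq B_p$.
\end{lemma}

\begin{proof}
Fix $A\in\A$, and let $y$ be a value of $\widetilde p(A)$ with $|y-q(A)|<m(q(A))$. We must
show that $|y-p(A)|<m(p(A))$, and we may assume that $q(A)\ne p(A)$. Every zero of the
continuous function $m(\theta)-|y-\theta|$ on $[0,1]$ lies in $T_A$. The segment from
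$q(A)$ to $p(A)$ meets $T_A$ at most at $q(A)$, where the function is positive. So it is
positive on the whole segment.
\end{proof}

Choose a vertex $q$ of $Q$ that minimizes $P_{\infty,q}(B_p)$. If $B_p$ is empty, any
vertex will do. By the two lemmas,
\[
C_\infty(p)=P_{\infty,p}(B_p)\ge P_{\infty,q}(B_p)\ge P_{\infty,q}(B_q)=C_\infty(q).
\]
Since $q\in\mathscr V_n$, this proves the first assertion.

In the special case, each polytope \eqref{cell} is a box intersected with the hyperplane
$\sum_jq_j=1$. At a vertex, at least $k-1$ coordinates are endpoints of the corresponding
sides of the box. Each such endpoint lies in $T_{\{j\}}\cup\{a_{\{j\}},b_{\{j\}}\}$, which
has at most $2n+4$ elements, and the remaining coordinate is then determined.
\hfill$\Box$

\section{Proof of Theorem \ref{size}}\label{appC}

Let $p\in\Theta$ and $A\in\A$. Since $p(A)\in[a_A,b_A]$, we have
$|\widetilde p(A)-p(A)|\le|\widehat p(A)-p(A)|$. If $K(A)$ equals $\lfloor np(A)\rfloor$ or
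$\lceil np(A)\rceil$, this error is less than $1/n$, and hence less than $m(p(A))$ by
\eqref{oneunit}. Thus $B_p$ has the form \eqref{lam} with $l_A\le np(A)\le u_A$. Theorems
\ref{main} and \ref{finite} now give \eqref{bound}.

Under the rationality assumptions, every $T_A$ consists of rational numbers, so every point
of $\mathscr V_n$ is rational. Let $q\in\mathscr V_n$ minimize $C_\infty$. There are
arbitrarily large admissible $N$ for $q$, and $C_N(q)\to C_\infty(q)$ along them. So the
last quantity in \eqref{bound} is the exact infimum.

Finally, let $\Theta$ be the whole simplex, so that $\widetilde p=\widehat p$, and let
$n\ge2$. If \eqref{oneunit} fails, then $n\vep_a<1$. Choose $A\in\A$ and $p$ with
$p(A)=\vep_a$. Then $m(p(A))=\vep_a$, and coverage requires $0<K(A)<2n\vep_a<2$. Hence
\[
C_\infty(p)\le P_{\infty,p}\{K(A)=1\}=n\vep_a(1-\vep_a)^{n-1}
\le\Bigl(1-\frac1n\Bigr)^{n-1}\le\frac12 .
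\]
By Theorem \ref{finite}, $\min_{\mathscr V_n}C_\infty\le1/2$, which proves the last
assertion. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{AS} T. W. Anderson and S. M. Samuels, ``Some inequalities among binomial and
Poisson probabilities,'' {\it Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, vol.~1,
pp.~1--12, 1967.

\bibitem{BH} P. Br\"and\'en and J. Huh, ``Lorentzian polynomials,'' {\it Ann. of Math.},
vol.~192, pp.~821--891, 2020.

\bibitem{ChenBin} X. Chen, ``Exact computation of minimum sample size for estimation of
binomial parameters,'' arXiv:0707.2113, 2007.

\bibitem{ChenFin} X. Chen, ``Exact computation of minimum sample size for estimating
proportion of finite population,'' arXiv:0707.2115, 2007.

\bibitem{CC} X. Chen and Z. Chen, ``Exact sample size methods for estimating parameters of
discrete distributions,'' arXiv:1211.1912, 2012.

\bibitem{DJPR} E. Davies, M. Jenssen, W. Perkins and B. Roberts, ``Independent sets,
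matchings, and occupancy fractions,'' {\it J. London Math. Soc.}, vol.~96, pp.~47--66,
2017.

\bibitem{GW} E. Greene and J. A. Wellner, ``Finite sampling inequalities: an application
to two-sample Kolmogorov--Smirnov statistics,'' arXiv:1502.00342, 2015.

\bibitem{H56} W. Hoeffding, ``On the distribution of the number of successes in
independent trials,'' {\it Ann. Math. Statist.}, vol.~27, pp.~713--721, 1956.

\bibitem{H63} W. Hoeffding, ``Probability inequalities for sums of bounded random
variables,'' {\it J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\bibitem{Murota} K. Murota, {\it Discrete Convex Analysis}, SIAM, 2003.

\bibitem{Schrijver} A. Schrijver, {\it Combinatorial Optimization: Polyhedra and
Efficiency}, Springer, 2003.

\bibitem{Serfling} R. J. Serfling, ``Probability inequalities for the sum in sampling
without replacement,'' {\it Ann. Statist.}, vol.~2, pp.~39--48, 1974.

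\bibitem{Thompson} S. K. Thompson, ``Sample size for estimating multinomial
proportions,'' {\it Amer. Statist.}, vol.~41, pp.~42--46, 1987.

\bibitem{Uhlmann} W. Uhlmann, ``Vergleich der hypergeometrischen mit der
Binomial-Verteilung,'' {\it Metrika}, vol.~10, pp.~145--158, 1966.

\bibitem{VM} V. A. Vatutin and V. G. Mikhailov, ``Limit theorems for the number of empty
cells in an equiprobable scheme for group allocation of particles,'' {\it Theory Probab.
Appl.}, vol.~27, pp.~734--743, 1982.

\bibitem{Wang} H. Wang, ``Exact confidence coefficients of simultaneous confidence
intervals for multinomial proportions,'' {\it J. Multivariate Anal.}, vol.~99,
pp.~896--911, 2008.

\bibitem{Spacings} ``Nonasymptotic confidence intervals for finite population means using
spacings,'' arXiv:2612.27913, 2026, Section 3.4.

\end{thebibliography}

\end{document}
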